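# Node Means Remove the Finite-Block Bias of Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot distributed principal component analysis (PCA), each of $K$ nodes reports the mean and leading subspace of $b$ observations. Averages and medians of these reports carry a bias of order $1/b$, which confines root-$n$ estimation, $n=Kb$, to $K=O(b)$. We show that the reports themselves allow far more. An exact commutator identity links the subspace bias to the joint fluctuations of node means and node subspaces, and it lets the server remove the bias to any order. Under $q$ moments the corrected estimator is root-$n$ consistent for $K\le b^{q-3}$, with dimension-free constants. For bounded data in fixed dimension, with a fraction $\varepsilon$ of corrupted nodes, the minimax error is of order $n^{-1/2}+\varepsilon b^{-1/2}$ whenever $K$ is polynomial in $b$. Polynomial growth is also necessary: for $K=b^\kappa$ and $\varepsilon=0$, the minimax squared error is $\kappa^\kappa e^{O(\kappa)}/n$.

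## 1 Introduction

One-shot distributed PCA replaces the data at each node by a short summary and combines the summaries at a server. Garber et al. (2017) analyzed sign-corrected averages of local eigenvectors, and Fan et al. (2019) analyzed averages of local projectors. You (2026) observed that the natural summary is a pair, consisting of a mean in $\mathbb R^p$ and a subspace in the Grassmann manifold $\operatorname{Gr}(r,p)$. That paper aggregates the pairs by a scaled geometric median.

These methods meet the same obstacle. A subspace computed from $b$ observations has bias of order $1/b$, and taking a center of $K$ such subspaces does not reduce it. The bias vanishes under symmetry assumptions. Without them, it dominates the centralized error $n^{-1/2}$ as soon as $K\gg b$. For the product median this is the finite-block bias of You (2026, Theorem 4 and Corollary 5), who leaves the joint design of $K$ and $b$ open.

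This paper asks how many nodes can be used when the server may apply *any* rule to the mean–subspace pairs. The answer comes from the dependence between the two components. The spread of the node means estimates the covariance matrix, but only at the slow rate $K^{-1/2}$. However, the covariance between a node's subspace and the square of its mean error measures the leading bias at rate $n^{-1/2}$. A parity argument shows that every higher-order term can be measured at that rate too. Our contributions are as follows.

1. We construct a server-side correction with error $n^{-1/2}+b^{1-q/2}$ under $q\ge4$ moments, uniformly in the dimension. In fixed dimension it has a centered Gaussian limit for $b\ll K\ll b^{q-3}$. No symmetry or density is assumed.

2. For bounded data we give a robust version with error $n^{-1/2}+\varepsilon b^{-1/2}$ for $K\le b^\kappa$ and any fixed $\kappa$. This rate could not be improved even if the nodes sent their raw data.

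3. We prove that, for bounded data and $b\to\infty$, the root-$n$ rate is attainable **if and only if** $\log K=O(\log b)$. At $K=b^\kappa$ the unavoidable inflation of the squared error is $\kappa^\kappa e^{O(\kappa)}$.

Earlier remedies use more than these summaries. Zhang et al. (2013) and Gu and Chen (2022) correct the local estimators at the nodes, and Koltchinskii (2022) removes bias to high order given access to the sample. Chen et al. (2022) and Li et al. (2025) add communication rounds. Liu and Ihler (2014) improve on averaging by using a parametric likelihood. To our knowledge, no root-$n$ guarantee beyond $K\asymp b$ was available for unmodified PCA summaries from a general distribution.

Several of our tools are borrowed. Cumulant expansions for smooth functions of means are classical (Bhattacharya and Ghosh, 1978). Empirical characteristic functions were used for robust estimation by Bahmani (2020), among others. Our lower bound uses moment matching in the spirit of Lepski et al. (1999) and the contamination argument of Chen et al. (2018).

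Section 2 sets up the problem, and Section 3 derives the correction. Section 4 gives its limit theory, Section 5 treats bad nodes, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the Appendix.

## 2 Distributed PCA from mean–subspace summaries

### 2.1 PCA target and distribution classes

Let $X\sim F$ in $\mathbb R^p$ have mean $\mu_0$ and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Put $Y=X-\mu_0$. For a symmetric matrix $S$, let $\Pi(S)$ be the projector onto its leading $r$-dimensional eigenspace, with ties broken measurably. The target is $P_0=\Pi(\Sigma)$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. On projectors it is equivalent to the Grassmann distance.

Fix $0<\Delta<1/r$. For $4\le q<\infty$, let $\mathcal F_q$ be the class of laws with
$$\mathbb E\|Y\|^q\le1,\qquad \lambda_r-\lambda_{r+1}\ge\Delta .$$
In $\mathcal F_\infty$ the moment condition is replaced by $\|Y\|\le1$ almost surely.

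### 2.2 Local estimators and minimax error

Node $k$ holds $b\ge2$ independent copies of $X$, independently of the other nodes. It reports its sample mean $\widehat\mu_k$ and $\widehat P_k=\Pi(\widehat\Sigma_k)$, where $\widehat\Sigma_k$ is its centered sample covariance. An adversary who sees all the data may replace up to $\varepsilon K$ reports by other mean–subspace pairs.

Let $\mathcal R_q(K,b,\varepsilon)$ be the infimum of all $t$ with the following property: some function of the received reports lies within $t$ of $P_0$ with probability at least $3/4$, for every $F\in\mathcal F_q$ and every adversary.

### 2.3 Notation

For a generic node, write
$$y_i=\frac{Y_i}{\sqrt b},\quad Z=\sum_{i=1}^b y_i,\quad A=\sum_{i=1}^b y_iy_i^T,\quad S=A-\frac{ZZ^T}{b},\quad \widehat P=\Pi(S).$$
Thus $Z=\sqrt b(\widehat\mu-\mu_0)$, and $S$ is the sample covariance. Put $W=\sqrt b(\widehat P-P_0)$. The bracket $[M,M']=MM'-M'M$ always denotes a commutator.

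Let $\Pi_N(\Sigma;\cdot)$ be the degree-$N$ Taylor polynomial of $\Pi$ at $\Sigma$. The resolvent integral for $\Pi$ (Kato, 1995) gives $\|\Pi^{(l)}(S)\|\le l!\,C^l$ whenever $\|S-\Sigma\|\le\Delta/4$, with $C=C(\Delta)$. Since also $\|\Pi(S)\|^2=r<1/\Delta$, we have
$$\|\Pi(S)-\Pi_N(\Sigma;S)\|\le C_N\|S-\Sigma\|^{N+1}\quad\text{for all symmetric }S.\tag{1}$$
The same holds around any matrix with bounded norm and eigengap bounded below.

Tensors carry the projective norm $\|\cdot\|_\wedge$. It dominates $\|\cdot\|$ and satisfies $\|y^{\otimes j}\|_\wedge=\|y\|^j$. A *bounded polynomial map* of tensors is a sum of multilinear maps whose number, degrees and norms are bounded independently of $p$ and $b$.

## 3 The bias identity and the corrected estimator

### 3.1 A commutator identity

Define
$$\bar P=\mathbb E\widehat P,\qquad B=\mathbb E[\widehat P-\bar P,ZZ^T],\qquad \tau=\mathbb E[\widehat P,ZZ^T].$$
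For antisymmetric $M$, let $J_\Sigma(M)=\Pi'(\Sigma)([M,\Pi(\Sigma)])$. This map divides the off-diagonal block of $M$ by the eigengaps.

**Proposition 1 (Bias identity).** *With $P_0^\perp=I-P_0$,*
$$\bar P+J_\Sigma(B-\tau)=P_0\bar PP_0+P_0^\perp\bar PP_0^\perp,\tag{2}$$
$$\tau=\frac b{b-1}\,\mathbb E[\widehat P,\,ZZ^T-A].\tag{3}$$

For large $b$, the leading eigenspace of the right side of (2) is exactly the range of $P_0$. Both $\bar P$ and $B$ are expectations of node statistics with standard deviation of order $b^{-1/2}$. The only remaining unknown is $\tau$. By (3), it involves the cross terms $ZZ^T-A=\sum_{i\ne j}y_iy_j^T$, each of which is odd in two different observations.

### 3.2 Moment expansion

For a list $m=(m_1,m_2,\dots)$ of symmetric tensors, let $\mathbb E_m$ be the linear functional on polynomials in $y_1,\dots,y_b$ that treats the $y_i$ as independent with $j$th moment $m_j/b$. Explicitly,
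$$\mathbb E_m\bigotimes_{l=1}^k\Big(\sum_i y_i^{\otimes j_l}\Big)=\sum_\sigma\frac{b(b-1)\cdots(b-|\sigma|+1)}{b^{|\sigma|}}\bigotimes_{I\in\sigma}m_{\sum_{l\in I}j_l}.\tag{4}$$
Here $\sigma$ runs over the partitions of $\{1,\dots,k\}$, and tensor slots keep their original order.

Given $q$, put $D=\lceil q\rceil-1$ and $N=2D-1$, and define
$$T(\Sigma,m)=\frac b{b-1}\,\mathbb E_m\big[\Pi_N(\Sigma;A-ZZ^T/b),\,ZZ^T-A\big].$$
By (4), $T$ and its derivatives in $\Sigma$ are bounded polynomial maps of $m$. Let $m_j^*=b^{1-j/2}\mathbb EY^{\otimes j}$ for $2\le j\le D$, and let $m_j^*=0$ otherwise.

**Proposition 2 (Expansion and parity).** *For $F\in\mathcal F_q$,*
$$\|\tau-T(\Sigma,m^*)\|\le Cb^{1-q/2}.$$
*If the even-order tensors in $m$ are $O(1)$ and the odd-order tensors are $O(b^{-1/2})$, then all first derivatives of $T$ are $O(b^{-1/2})$, uniformly over first arguments within $\Delta/4$ of $\Sigma$.*

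The node means determine $m^*$ with error $K^{-1/2}$. The small derivative turns this into an error $(Kb)^{-1/2}$ for $\tau$.

### 3.3 The estimator

Let $\bar\mu$ and $\bar P_K$ be the averages of the $\widehat\mu_k$ and the $\widehat P_k$. Put
$$\widehat Z_k=\sqrt b(\widehat\mu_k-\bar\mu),\qquad \widehat B=\frac1K\sum_k[\widehat P_k-\bar P_K,\widehat Z_k\widehat Z_k^T].$$
Set $\widehat m_1=0$ and $\widehat m_j=0$ for $j>D$. Determine the remaining tensors from the triangular system
$$\mathbb E_{\widehat m}Z^{\otimes j}=\frac1K\sum_k\widehat Z_k^{\otimes j},\qquad 2\le j\le D.\tag{5}$$
With $\widetilde\Sigma=\widehat m_2$, the corrected estimator is
$$\widetilde P=\Pi\Big\{\bar P_K+J_{\widetilde\Sigma}\big(\widehat B-T(\widetilde\Sigma,\widehat m)\big)\Big\}.\tag{6}$$
If $K<b$, or if $\widetilde\Sigma$ has no eigengap at $r$, we take $\widetilde P=\Pi(\bar P_K)$.

## 4 Limit theory for the corrected estimator

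### 4.1 A dimension-free rate

In this section there are no corrupted nodes.

**Theorem 3 (Rate under finite moments).** *Let $4\le q<\infty$ and $\beta>0$. There is $C=C(q,\Delta,\beta)$ such that, for all $p,r,K,b$ and $F\in\mathcal F_q$,*
$$\mathbb P\Big\{\|\widetilde P-P_0\|>C\big(n^{-1/2}+b^{1-q/2}\big)\Big\}\le\beta .$$

The rate is root-$n$ for $K\le b^{q-3}$. In particular, the $4+\delta$ moments assumed by You (2026) already allow $K=b^{1+\delta}$. The theorem also covers $p\gg b$ when the eigengap is a fixed fraction of the total variance. In that case a node sends $O(pr)$ numbers rather than a covariance matrix.

### 4.2 Gaussian limit

Let $(Z_\infty,W_\infty)$ be centered Gaussian with the covariance of $(Y,\Pi'(\Sigma)(YY^T))$. For $j=2l+1$, define the homogeneous polynomial
$$f_j(y)=\frac1{l!}\,\mathbb E\big[\Pi^{(l+1)}(\Sigma)(yy^T,\dots,yy^T,YY^T),\;yY^T+Yy^T\big].$$
Its Wick version is $f_j^\diamond(z)=\mathbb Ef_j(z+\mathrm iZ_\infty)$. Set
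$$\Psi=W_\infty+J_\Sigma\Big([W_\infty,Z_\infty Z_\infty^T-\Sigma]-\sum_{j\le D,\ j\text{ odd}}f_j^\diamond(Z_\infty)\Big).$$

**Theorem 4 (Centered CLT).** *Fix $p$ and $q>4$. Let $F=F_n\in\mathcal F_q$ have convergent central moments up to order four, and evaluate $\Psi$ at the limiting moments. If $K/b\to\infty$ and $K=o(b^{q-3})$, then*
$$\sqrt n(\widetilde P-P_0)\rightsquigarrow\mathcal N(0,\operatorname{Var}\Psi).$$
*Moreover, $\mathbb E\|\Psi\|^2\le C^DD!$ with $C=C(\Delta)$.*

The correction trades bias for variance. For example, take $p=2$, $r=1$ and vanishing third moments. In the eigenbasis,
$$\Psi_{21}=\frac{W_{\infty,21}(Z_{\infty,1}^2-Z_{\infty,2}^2)}{\lambda_1-\lambda_2}.$$
The centralized variance is then multiplied by $1+2(\lambda_1^2+\lambda_2^2)/(\lambda_1-\lambda_2)^2$. For skewed data the terms $f_j^\diamond$ can make the variance grow factorially in $D$. Section 6 shows that no estimator avoids this growth.

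## 5 Robustness to bad nodes

Formula (6) depends only on finitely many cumulants of the reports. We can read these from the empirical characteristic function, on which each node has bounded influence. The geometric median of You (2026) supplies the initial centering. The construction is given in Section A.5.

**Theorem 5 (Robust rate).** *Fix $p,r,\Delta$, $\kappa\ge1$ and $\bar\varepsilon<1/2$. There are a constant $C$ and an estimator $(\widetilde\mu,\widetilde P)$, not depending on $\varepsilon$, with the following property. If $F\in\mathcal F_\infty$, $K\le b^\kappa$, $\varepsilon\le\bar\varepsilon$ and $1\le x\le3K$, then with probability at least $1-2e^{-x}$,*
$$\|\widetilde\mu-\mu_0\|+\|\widetilde P-P_0\|\le C\Big(\sqrt{\frac xn}+\frac{\varepsilon}{\sqrt b}\Big).$$

Thus the breakdown point of the median is retained, and the bound contains no finite-block bias term.

## 6 Lower bounds and the node growth condition

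**Theorem 6 (Lower bounds).** *Fix $p>r\ge1$ and $\Delta<1/r$. There is $c>0$ such that the following hold.*

*(a) $\mathcal R_\infty(K,b,\varepsilon)\ge c(n^{-1/2}+\varepsilon b^{-1/2})$, even if the nodes send raw data.*

*(b) If $D\ge3$ is odd, $b\to\infty$ and $K/b^{D+2}\to\infty$, then $\liminf\sqrt n\,\mathcal R_\infty(K,b,0)\ge c^D\sqrt{D!}$.*

*(c) If $4\le q<\infty$, $b\to\infty$ and $K\ge b^{q-2+\delta}$ for some $\delta>0$, then $\sqrt n\,\mathcal R_q(K,b,0)\to\infty$.*

The factorial in (b) has a spectral origin. An observation of size $y\sqrt b$ along a leading eigenvector changes a local eigengap $\Delta_*$ to $\Delta_*+y^2$. Under skewness, an exact correction would have to reproduce $y/(\Delta_*+y^2)$ as a Gaussian average of a function of the node mean. Such averages are entire in $y$, whereas this function has poles. Matching it to order $D$ costs a variance of order $D!$, up to exponential factors.

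**Corollary 7 (Minimax characterization).** *Fix $p,r,\Delta$.*

*(a) For fixed $\kappa$ and $\bar\varepsilon<1/2$, uniformly over $K\le b^\kappa$ and $\varepsilon\le\bar\varepsilon$,*
$$\mathcal R_\infty(K,b,\varepsilon)\asymp n^{-1/2}+\varepsilon b^{-1/2}.$$

*(b) As $b\to\infty$, $\mathcal R_\infty(K,b,0)=O(n^{-1/2})$ if and only if $\log K=O(\log b)$.*

*(c) There are $c,C>0$, independent of $\kappa$, such that if $b\to\infty$ and $\log K/\log b\to\kappa\in(1,\infty)$, then*
$$(c\kappa)^\kappa\le\liminf n\mathcal R_\infty(K,b,0)^2\le\limsup n\mathcal R_\infty(K,b,0)^2\le(C\kappa)^\kappa .$$

## 7 Conclusion

The restriction $K=O(b)$ comes from taking a center of the node reports. The pairs themselves support root-$n$ estimation for any polynomial number of nodes, and for no faster growth. The node mean is what makes the correction possible, even when only the subspace is of interest.

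Some questions remain. Under $q$ moments, our results place the critical exponent of $K$ between $q-3$ and $q-2$ but do not determine it. The constants in Theorem 5 depend on the dimension. We have not identified the exact efficiency bound or studied numerical performance.

## Appendix

## A Proofs

Write $\eta=b^{1-q/2}$, so that $\eta\le1/b$. In the upper bounds we may assume that $b$ exceeds a constant, since otherwise the claims follow by enlarging $C$.

### A.1 Proof of Proposition 1

Since $\mathbb EZZ^T=\Sigma$, we have $B-\tau=-[\bar P,\Sigma]$. Work in an eigenbasis of $\Sigma$ and take $j\le r<a$. The $(a,j)$ entry of $[\bar P,\Sigma]$ is $\bar P_{aj}(\lambda_j-\lambda_a)$. Taking the commutator with $P_0$ preserves this entry, symmetrizes it, and removes the diagonal blocks. The map $\Pi'(\Sigma)$ then divides it by $\lambda_j-\lambda_a$. Hence $J_\Sigma([\bar P,\Sigma])$ is the off-diagonal part of $\bar P$, which gives (2).

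For (3), note that $ZZ^T-A=(1-1/b)ZZ^T-S$ and $[\widehat P,S]=0$. ∎

### A.2 Proof of Proposition 2

*Truncation.* Let $y_i'=y_i\mathbf 1\{\|y_i\|\le1\}$, and use primes for quantities computed from the $y_i'$. Put $m_j'=b\,\mathbb Ey_1'^{\otimes j}$. Since $D<q\le D+1$ and $b\,\mathbb E\|y_1\|^q\le\eta$,
$$\|m_j'-m_j^*\|_\wedge\le\eta\qquad(j\ge1).\tag{7}$$

We claim that, for all integers $a,c\ge0$,
$$\mathbb E\|S'-\Sigma\|^{2a}\|Z'\|^{2c}\le C_{a,c}(b^{-a}+\eta).\tag{8}$$
First take $A'$ in place of $S'$. The product is multilinear in the sums $\sum_i(y_i'y_i'^T-\Sigma/b)$ and $\sum_iy_i'$. Expand it and group the factors by observation index. By (7), a group with one factor contributes at most $\eta$. A group with $a'$ matrix factors and $c'$ vector factors, where $a'+c'\ge2$, contributes at most
$$Cb^{1-\min(q,\,2a'+c')/2}\le C\max(\eta,b^{-a'/2}).$$
Multiplying over groups proves the bound for $A'$. The term $Z'Z'^T/b$ adds only $O(b^{-2a})$, so (8) follows.

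Let $O=\{\max_i\|y_i\|>1\}$. The Marcinkiewicz–Zygmund inequality in Hilbert space bounds the $q$th moment of $\sum_{i>1}y_i$ by a constant. A union bound and independence therefore give
$$\mathbb E(1+\|Z\|+\|Z'\|)^q\mathbf 1_O\le C\eta.\tag{9}$$

*Expansion.* By (9), $\tau=\mathbb E[\Pi(S'),Z'Z'^T]+O(\eta)$. Apply the algebraic identity behind (3) to the truncated sample, and replace $\Pi$ by $\Pi_N$. By (1) and (8), the error is at most
$$C\,\mathbb E\|S'-\Sigma\|^{2D}\big(1+\|Z'\|^2+\|S'-\Sigma\|^2\big)\le C(b^{-D}+\eta)\le C\eta .$$
Thus $\tau=T(\Sigma,m')+O(\eta)$. By (7), we may replace $m'$ by $m^*$.

*Parity.* Write $T=T^0+T^1/b$, where
$$T^0=\mathbb E_m\Big[\Pi_N(\Sigma;A),\ \sum_{i\ne j}y_iy_j^T\Big].$$
By (4), $T^0$, $T^1$ and their $\Sigma$-derivatives are bounded polynomial maps. In each term of $T^0$, the vectors $y_i$ and $y_j$ occur to odd powers and all the others to even powers. Every monomial of $T^0$ therefore contains exactly two odd-order tensors. At least one of them survives a single differentiation. ∎

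### A.3 Proof of Theorem 3

All $O_P$ statements here are uniform in $p,r,K,b$ and $F$.

We have $\mathbb ES=(1-1/b)\Sigma$ and $\mathbb E\|S-\Sigma\|^2\le C/b$. By (1),
$$\|\bar P-P_0\|\le C/b,\qquad \|\bar P_K-\bar P\|=O_P(n^{-1/2}).\tag{10}$$
This settles the case $K<b$, so assume $K\ge b$.

*Reduction.* Let $P^\circ$ be the matrix in (2). By (10), $\Pi(P^\circ)=P_0$, the eigengap of $P^\circ$ is at least $1/2$, and $\|B-\tau\|\le C/b$. Write $\widehat T=T(\widetilde\Sigma,\widehat m)$. If $\|\widetilde\Sigma-\Sigma\|\le\Delta/4$, then applying (1) at $P^\circ$ gives the deterministic bound
$$\|\widetilde P-P_0\|\le C\Big(\|\bar P_K-\bar P\|+\|\widehat B-B\|+\|\widehat T-\tau\|+\|\widetilde\Sigma-\Sigma\|/b\Big).\tag{11}$$

*The term $\widehat T$.* Let $\widehat M=(K^{-1}\sum_kZ_k^{\otimes j})_{j\le D}$ and $M=\mathbb E\widehat M$. Centering and solving (5) give $\widehat m=\Lambda(\widehat M)$, where $\Lambda$ is a bounded polynomial map and $\Lambda(M)=m^*$.

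Let $\Xi=\widehat M'-\mathbb E\widehat M'$ be the centered average for the truncated sample. By (8) and (9),
$$\|\widehat M-M-\Xi\|_\wedge=O_P(\eta),\qquad\|\Xi\|_\wedge=O_P(1).$$
For any deterministic $l$-linear map $\mathsf L$ with values in a Hilbert space,
$$\mathbb E\|\mathsf L(\Xi,\dots,\Xi)\|^2\le C\|\mathsf L\|^2K^{-l}.\tag{12}$$
Indeed, on expanding the square, only terms in which every node index is repeated have nonzero mean. There are $O(K^l)$ such terms, and each is $O(\|\mathsf L\|^2K^{-2l})$ by (8). In particular, $\|\widetilde\Sigma-\Sigma\|=O_P(K^{-1/2}+\eta)$.

Expand $T$ to first order in its first argument, with error $O_P(K^{-1}+\eta)$. What remains is a deterministic bounded polynomial map of $\widehat M$. Expand this map about $M$ and apply (12) to the terms of degree at least two. Together with Proposition 2, this gives
$$\widehat T-\tau=\mathsf L_1(\Xi)+O_P(K^{-1}+\eta).\tag{13}$$
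Here $\mathsf L_1$ is the derivative at $M$ of $T(\Lambda_2(\cdot),\Lambda(\cdot))$, where $\Lambda_2$ is the second-order component of $\Lambda$. By parity, $\|\mathsf L_1\|\le Cb^{-1/2}$. So (12) and $K\ge b$ yield $\|\widehat T-\tau\|=O_P(n^{-1/2}+\eta)$.

*The term $\widehat B$.* With overlines denoting node averages,
$$\widehat B=\overline{[\widehat P-P_0,ZZ^T]}-\overline{[\widehat P-P_0,Z\bar Z^T+\bar ZZ^T]}+[\bar P_K-P_0,\bar Z\bar Z^T-\widetilde\Sigma],\tag{14}$$
whereas $B=\mathbb E[\widehat P-P_0,ZZ^T]-[\bar P-P_0,\Sigma]$.

By (1) and (8), $\mathbb E\|\Pi(S')-P_0\|^2(1+\|Z'\|)^4\le C/b$. Combined with (9), this shows that the averages of $[\widehat P-P_0,ZZ^T]$, $(\widehat P-P_0)Z$ and $(\widehat P-P_0)\otimes Z$ are within $O_P(n^{-1/2}+\eta)$ of their means. The last two means are $O(b^{-1/2})$, and $\bar Z=O_P(K^{-1/2})$. Hence $\|\widehat B-B\|=O_P(n^{-1/2}+\eta)$. Substituting these bounds in (11) proves the theorem. ∎

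### A.4 Proof of Theorem 4

The growth conditions give $K^{-1}+\eta=o(n^{-1/2})$. We may therefore work with the truncated sample and drop the remainder in (13).

The pair $(Z',W')$ converges in law to $(Z_\infty,W_\infty)$. By (8), all moments of $Z'$ are bounded. By (1), (7) and the Marcinkiewicz–Zygmund inequality, $W'$ is bounded in $L^{q/2}$, and $q/2>2$. Hence every statistic below that is polynomial in $Z'$ and at most linear in $W'$ is uniformly square integrable.

By (14), the limiting influence function of $\sqrt b\,\widehat B$ is $[W,ZZ^T-\Sigma]-f_1(Z)$, up to centering. The second term arises because $\mathbb E[W_\infty,Z_\infty z^T+zZ_\infty^T]=f_1(z)$.

For $\widehat T$, put $A_-=\sum_{i>2}y_iy_i^T$. By symmetry,
$$T^0=\frac{b(b-1)}2\,\mathbb E_m\big[\Pi_N(\Sigma;y_1y_1^T+y_2y_2^T+A_-),\ y_1y_2^T+y_2y_1^T\big].$$
At $m^*$, a derivative in $\Sigma$ or in an even-order tensor retains both odd tensors, so it is $O(1/b)$.

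A derivative in an odd $m_j$ acts through $y_1$ or $y_2$, with equal contributions; consider $y_1$. By (4), $\mathbb E_{m^*}A_-^{\otimes a}=\Sigma^{\otimes a}+O(1/b)$, so $A_-$ may be replaced by $\Sigma$. The odd tensor coming from $y_2$ is $O(b^{-3/2})$ unless it is $m_3^*=b^{-1/2}\mathbb EY^{\otimes3}$. That case selects the term linear in $y_2y_2^T$. Hence $\sqrt b\,\partial T/\partial m_j$ converges to the linear map sending $y^{\otimes j}$ to $f_j(y)$.

By (4), $\Lambda$ converges to the map from moments to cumulants, and $M$ converges to the moments of $\mathcal N(0,\Sigma)$. At this law, the influence function of the cumulant generating function is $e^{t^Tz-t^T\Sigma t/2}-1$. So the $j$th cumulant has influence function $\mathbb E(z+\mathrm iZ_\infty)^{\otimes j}$. It follows that $\sqrt b\,\widehat T$ has limiting influence function $\sum f_j^\diamond(Z)$, summed over odd $3\le j\le D$.

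Finally, $\Pi'(P^\circ)$ converges to the map that extracts the off-diagonal blocks. This map fixes $W_\infty$ and the range of $J_\Sigma$. Linearizing (6) at $P^\circ$ and applying the Lindeberg theorem gives the limit.

For the variance bound, the derivative estimates of Section 2.3 give $\|f_j(y)\|\le C^j\|y\|^j$, also for complex $y$. Since $\operatorname{tr}\Sigma\le1$, we get $\mathbb E\|f_j^\diamond(Z_\infty)\|^2\le C^jj!$. The other terms of $\Psi$ have bounded second moments. ∎

### A.5 Proof of Theorem 5

*Step 1: the log-characteristic function is nearly a polynomial.* Let $V=(Z,W)$ and $\psi(t)=\log\mathbb Ee^{\mathrm it\cdot V}$. We show that for each integer $L\ge2$ there is an integer $L'$ such that, on the complex unit polydisc and for large $b$, the function $\psi$ is within $Cb^{-L/2}$ of its Taylor polynomial of degree $L'$.

Put $G=b^{-1/2}\sum_i(Y_i,Y_iY_i^T-\Sigma)$. Then $\|G\|\le C\sqrt b$, and Hoeffding's inequality shows that each exponential moment of $\|G\|$ is bounded uniformly in $b$. We have $V=\sqrt b\,H(G/\sqrt b)$, where
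$$H(z,E)=\big(z,\ \Pi(\Sigma+E-zz^T)-P_0\big).$$
Let $V_1=H'(0)G$. By (1), $\|V-V_1\|\le C\min(\|G\|,\|G\|^2/\sqrt b)$. Taylor expansion of $H$ and of the exponential gives
$$e^{\mathrm it\cdot V}=e^{\mathrm it\cdot V_1}\{1+Q(t,G)\}+O(b^{-L/2}e^{C\|G\|}).$$
Here $Q$ is a polynomial of bounded degree with coefficients $O(b^{-1/2})$.

The function $k(u)=\log\mathbb Ee^{\mathrm iu\cdot G}$ has the form $b\,k_1(u/\sqrt b)$. Here $k_1$ is analytic and bounded on a fixed ball, and $k_1(0)=0$, $k_1'(0)=0$. So on any fixed complex ball, $k$ and its derivatives are within $O(b^{-L/2})$ of polynomials of bounded degree with bounded coefficients. Each mixed moment $\mathbb EG^\alpha e^{\mathrm iu\cdot G}$ equals $e^{k(u)}$ times a polynomial in the derivatives of $k$. Therefore
$$\mathbb Ee^{\mathrm it\cdot V}=e^{k(H'(0)^Tt)}\{1+Q_1(t)+O(b^{-L/2})\},$$
where $Q_1$ is a polynomial of bounded degree with coefficients $O(b^{-1/2})$.

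Expanding the logarithm shows that $\psi$ is within $O(b^{-L/2})$ of a polynomial of bounded degree. By Cauchy's estimates, the coefficients of that polynomial agree with the Taylor coefficients of $\psi$ up to $O(b^{-L/2})$. This proves the claim. We take $D=\lceil\kappa\rceil+2$, $q=D+1$, $L\ge\kappa$ and $L'\ge D$.

*Step 2: a pilot.* Let $(\check\mu,\check P)$ be a geometric median of the received reports in the unweighted product metric. We use Theorem 11 of You (2026): if a fraction $1/2+\gamma_0$ of the points lie within distance $t$ of a given point, then the median lies within $(1+1/(2\gamma_0))t$ of that point.

Take $\gamma_0=(1/2-\bar\varepsilon)/2$. Each original report has mean squared error at most $C/b$. The probability that at least $\gamma_0K$ of them have error above $C_1/\sqrt b$ is at most $2^K(C/C_1^2)^{\gamma_0K}$, which is below $e^{-3K}$ for large $C_1$. Outside this event, $v_0=\sqrt b(\check\mu-\mu_0,\check P-P_0)$ satisfies $\|v_0\|\le C$.

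*Step 3: the estimator.* Let $\check V_k$ be $\sqrt b$ times the difference between report $k$ and the pilot. For an uncorrupted node, $\check V_k=V_k-v_0$. Choose a real cube around $0$, small enough that $|e^{-\mathrm it\cdot v_0}\mathbb Ee^{\mathrm it\cdot V}-1|\le1/4$ on it whenever $\|v_0\|\le C$. In this cube, fix a finite set that is unisolvent for polynomials of degree $L'$.

Interpolate the principal logarithm of $K^{-1}\sum_ke^{\mathrm it\cdot\check V_k}$ on this set. Read off real estimates of the cumulants of $V-v_0$ from the coefficients, and use them as follows.

- The first cumulants, with the pilot added back, give $\widetilde\mu$ and an estimate of $\bar P$.
- The mixed third cumulants give an estimate of $B$.
- The cumulants of $Z$ give its central moments, and hence $\widehat m$ through (5). Project each odd $\widehat m_j$ onto the ball of radius $b^{-1/2}$, which contains $m_j^*$.

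Insert these estimates in (6). Return the pilot instead if some step is undefined, or if the output is farther than $C_0/\sqrt b$ from the pilot.

*Step 4: the error.* Apply Hoeffding's inequality to the original $V_k$. With probability at least $1-e^{-x}$, at all interpolation points,
$$\Big|\frac1K\sum_ke^{\mathrm it\cdot\check V_k}-e^{-\mathrm it\cdot v_0}\mathbb Ee^{\mathrm it\cdot V}\Big|\le\delta:=C\sqrt{x/K}+2\varepsilon .$$
The factor $e^{-\mathrm it\cdot v_0}$ has modulus one, so the dependence of the pilot on the data plays no role.

Suppose $\delta\le c$ for a small constant $c$. Since $b^{-L/2}\le K^{-1/2}$, Step 1 shows that every estimated cumulant has error at most $C\delta$. Thus $\mu_0$, $\bar P$ and $B$ are estimated within $C\delta/\sqrt b$, and $m^*$ within $C\delta$. Proposition 2 applies along the segment from $m^*$ to $\widehat m$, and it gives
$$\|\widehat T-\tau\|\le C(\delta/\sqrt b+\eta).$$
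Here $\eta\le b^{-(\kappa+1)/2}\le n^{-1/2}$. By (11), the total error is at most $C\delta/\sqrt b$. For large $C_0$, the pilot is not returned in this case.

If $\delta>c$, the last rule of Step 3 bounds the error by $C/\sqrt b\le C'\delta/\sqrt b$. ∎

### A.6 Proof of Theorem 6

Put $d=r+1$. We construct laws on $\mathbb R^d$ and pad them with zeros if $p>d$.

Let $X_1,\dots,X_r$ be independent and symmetric, each with variance $\lambda$ and with absolute value uniform on a short interval just below $r^{-1/2}$. Let $X_d=c_0(X_1^2-\lambda+U_0)$, where $U_0$ is independent and uniform on $[-1,1]$, and $c_0>0$ is small. The resulting law $F$ has a density, mean zero, and support in a ball of radius less than one. Its covariance is $\Sigma=\operatorname{diag}(\lambda I_r,\lambda')$, and
$$\Delta_*:=\lambda-\lambda'>\Delta,\qquad\gamma:=\mathbb EX_1^2X_d>0 .$$

We use the following two-point bound. If two admissible laws of the received reports have total variation distance below $1/2$, then $\mathcal R$ is at least half the distance between their targets.

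**Part (a).** For small $t$, the law $(1+tx_1x_d)\,dF$ lies in $\mathcal F_\infty$. Its target is at distance at least $ct$ from that of $F$, and its $\chi^2$ divergence from $F$ is at most $t^2$. Taking $t=c/\sqrt n$ gives the first term.

For the second term, take $t=c\varepsilon/\sqrt b$. The data of a node under the two laws can be coupled so that they differ with probability at most $\varepsilon/4$. By Markov's inequality, at most $\varepsilon K$ nodes differ with probability at least $3/4$. On that event the adversary can turn one sample into the other.

**Parts (b) and (c).** Fix an odd $D\ge3$. Constants in $O(\cdot)$ may depend on $D$ and $q$.

*Step 1: a limiting calculation.* Let $(z_1,g_1)$ be centered Gaussian with the covariance of $(X_1,X_1X_d)$, and let $v=\operatorname{Var}g_1$. With $a(y)=\Delta_*+y^2$, consider
$$(Z_1,U_1)=\Big(z_1+y,\ \frac{g_1+w}{a(y)}\Big).\tag{15}$$
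Its moment generating function at $(s,u)$, divided by the same function at $y=w=0$, is
$$\mathcal M=\exp\Big\{sy+\frac{uw}{a(y)}+su\beta_1(y)+u^2\beta_2(y)\Big\},$$
where
$$\beta_1=\gamma(a^{-1}-\Delta_*^{-1}),\qquad\beta_2=\tfrac v2(a^{-2}-\Delta_*^{-2}).$$

Both $\beta_1$ and $\beta_2$ are $O(y^2)$. So the coefficient of $y^iw^j$ in $\mathcal M$ is a polynomial in $(s,u)$ of total degree at most $i+j$. Its leading term in $s$ is $s^iu^j/(i!\,j!\,\Delta_*^j)$. The coefficients with $i+j\le D$ therefore form a basis of the polynomials of degree at most $D$. Consequently there is a functional
$$\mathcal D=\sum_{i+j\le D}\frac{c_{ij}}{i!\,j!}\,\partial_y^i\partial_w^j\Big|_{y=w=0}\qquad\text{with}\qquad\mathcal D\mathcal M=s^D .$$

Setting $u=0$ gives $\mathcal Dy^k=D!\,\mathbf 1\{k=D\}$, and in particular $c_{00}=0$. Differentiating in $u$ at $0$ gives $\mathcal D\{e^{sy}(w/a+s\beta_1)\}=0$. Comparing powers of $s$, we obtain $\mathcal D\{Qw/a+Q'\beta_1\}=0$ for every polynomial $Q(y)$. The choice $Q=a$ yields
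$$|c_{01}|=|\mathcal Dw|=|\mathcal D(2y\beta_1)|=2\gamma\,D!\,\Delta_*^{-(D+1)/2}.\tag{16}$$

*Step 2: the alternatives.* For (b), take $h=b^{-1/2}$ and $\omega=b^{-2}$. For (c), take $h=b^{-\min\{1/2,\,\delta/(4D)\}}$ and $\omega=b^{-q/2}$. Put $\nu=b\omega h^D$. In both cases $K\nu^2\to\infty$ and $b\omega\le1/b$.

On $\mathcal Q=[-1/2,1/2]^2$, let $g$ be the polynomial of degree at most $D$ in each variable whose moments, for $0\le k,l\le D$, are
$$\int_{\mathcal Q}\xi_1^k\xi_2^l\,g=\begin{cases}h^{D-k}c_{k-l,\,l},&l\le k,\\0,&l>k.\end{cases}\tag{17}$$
Then $g$ is bounded uniformly in $b$, and $\int g=0$.

Define $F_t$ for $0\le t\le t_0$, with $t_0$ small and fixed, as follows. With probability $1-\omega$, draw from $F$. Otherwise draw an *exceptional* point
$$x(\xi)=h\sqrt b\,\xi_1e_1+\xi_2e_d,$$
where $\xi$ has density $1+tg$ on $\mathcal Q$.

The mean of $F_t$ tends to zero and its covariance tends to $\Sigma$. In case (b) the exceptional points have norm at most $2^{-1/2}$. In case (c) they contribute $O(h^q)$ to the $q$th moment. So $F_t$ lies in the required class for large $b$. By (17), the only off-diagonal entry of its covariance that can be nonzero is
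$$\Sigma_{1d}(F_t)=t\omega\sqrt b\,h^Dc_{01}=t\nu c_{01}/\sqrt b .\tag{18}$$

*Step 3: the law of a report.* Fix a large integer $L$. Condition on the first observation being $x(\xi)$, and on the positions and values of the other exceptional points. Except with probability $O(b^{-L})$, there are at most $L$ of the latter. The remaining $b'=b-O(1)$ observations are independent with law $F$. Let $(z,G)=b'^{-1/2}\sum(X_i,X_iX_i^T-\Sigma)$ be their normalized sum, and let $\varphi$ be its limiting Gaussian density.

We use the Edgeworth expansion in total variation (Bhattacharya and Ranga Rao, 1976, Theorem 19.5), in the following form. Suppose that bounded i.i.d. summands have nonsingular covariance and an absolutely continuous convolution power. Then the law of their normalized sum is within $O(b^{-L})$ of $\varphi\cdot(1+Q_b)$, where $Q_b$ is a polynomial of bounded degree with coefficients $O(b^{-1/2})$. These hypotheses hold here. The law $F$ has a density, and the map $(x_i)_{i\le d+1}\mapsto\sum_i(x_i,x_ix_i^T)$ has surjective derivative whenever the $x_i$ are affinely independent.

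Write $Z=\sqrt b\,\widehat\mu$. Write the normal vector of the reported subspace in $\mathbb R^d$ as $(-U/\sqrt b,1)$, with $U\in\mathbb R^r$. Let $S_\top$ be the upper $r\times r$ block of $S$, and let $S_{\cdot d}$ be the column beside it. The eigenvector equation reads
$$\sqrt b\,S_{\cdot d}=(I-UU^T/b)^{-1}(S_\top-S_{dd}I)U.\tag{19}$$

Let $G^\circ$ collect the entries of $G$ other than $G_{\cdot d}$. Put $\zeta=(Z,U,G^\circ)$, $\ell=\log b$ and $\mathcal B=\{\|\zeta\|\le\ell\}$. By Hoeffding's inequality, $\zeta\in\mathcal B$ except with probability $O(b^{-L})$. On $\mathcal B$ the report is a function of $(Z,U)$.

The first observation enters only through
$$\theta=(y,y',w)=(h\xi_1,\ \xi_2/\sqrt b,\ h\xi_1\xi_2)=O(h).$$
Indeed, it adds $ye_1+y'e_d$ to $Z$. Apart from the centering term $ZZ^T/b$, it adds $y^2$ to $S_{11}$, $y'^2$ to $S_{dd}$, and $w$ to $\sqrt b\,S_{1d}$.

Solving (19) for $G_{\cdot d}$ gives a one-to-one change of variables $(z,G)=\Phi_b(\zeta;\theta)$ on $\mathcal B$, polynomial in $\theta$. Let $\Phi$ be the map that leaves $G^\circ$ unchanged and sets
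$$z=Z-ye_1-y'e_d,\qquad G_{\cdot d}=\{(\Delta_*-y'^2)I+y^2e_1e_1^T\}U-we_1 .$$
Each of the other exceptional points changes these equations by $O(h\ell)$, and $b^{-1/2}\le h$. Hence $\Phi_b-\Phi$ and its derivatives of any fixed order are $O(h\ell^C)$ for $\zeta\in\mathcal B$ and $\theta=O(h)$.

It follows that, up to total variation $O(b^{-L})$, the conditional density of $\zeta$ on $\mathcal B$ is
$$\rho_b=|\det\partial_\zeta\Phi_b|\,\varphi(\Phi_b)\{1+Q_b(\Phi_b)\}.$$
Put $\rho=|\det\partial_\zeta\Phi|\,\varphi(\Phi)$ and $\rho_0=\rho(\cdot\,;0)$. Direct differentiation gives, for $|\alpha|\le D+1$,
$$|\partial_\theta^\alpha\rho|\le C\ell^C\rho_0,\qquad|\partial_\theta^\alpha(\rho_b-\rho)|\le Ch\ell^C\rho_0 .\tag{20}$$
The same argument shows that, given no exceptional points at all, $\zeta$ has density $(1+o(1))\rho_0$ on $\mathcal B$, up to total variation $O(b^{-L})$.

By (17), for $i+l+j\le D$ the integral $\int y^iy'^lw^jg$ equals $h^Dc_{ij}$ if $l=0$, and it is $O(h^{D+1})$ if $l\ge1$. Taylor's formula and (20) then give, with $\mathcal D$ applied at $y'=0$,
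$$\int_{\mathcal Q}\rho_b(\zeta;\theta(\xi))\,g(\xi)\,d\xi=h^D\{\mathcal D\rho+O(h\ell^C)\rho_0\}.\tag{21}$$

The law $F$ is invariant under a sign change of any of its first $r$ coordinates. Hence $(z_1,G_{1d})$ is independent of all the other coordinates under $\varphi$. At $y'=0$, the density $\rho$ is therefore the density of (15) times a factor that does not depend on $(y,w)$. The identity $\mathcal D\mathcal M=s^D$ now says that $\mathcal D\rho=(-\partial_{Z_1})^D\rho_0$. By the norm formula for Hermite polynomials,
$$\sigma^2:=\int\frac{(\mathcal D\rho)^2}{\rho_0}=\frac{D!}{(\lambda-\gamma^2/v)^D}.\tag{22}$$
Here $\lambda-\gamma^2/v>0$ because $F$ has a density.

*Step 4: Fisher information.* If the exceptional labels were observed, the score for $t$ at one node would be the sum of $g(\xi_i)/(1+tg(\xi_i))$ over its exceptional points. The score $\phi$ of the report is the conditional expectation of this sum, so $|\phi|\le Cb$. The Fisher information of the report is
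$$I_t=\mathbb E_t\phi^2=b\omega\int_{\mathcal Q}g(\xi)\,\mathbb E_t\{\phi\mid\text{first observation}=x(\xi)\}\,d\xi .$$
Apply (21), (22) and the Cauchy–Schwarz inequality to obtain
$$I_t\le\nu(\sigma+o(1))\Big(\int_{\mathcal B}\phi^2\rho_0\Big)^{1/2}+O(b^{2-L}).$$
A node has no exceptional point with probability $1-o(1)$. Restricting to this event gives
$$\int_{\mathcal B}\phi^2\rho_0\le(1+o(1))I_t+O(b^{2-L}).$$
Choose $L$ so that $b^{2-L}=o(\nu^2)$. Then $I_t\le2\sigma^2\nu^2$ for large $b$, uniformly in $t\le t_0$.

*Step 5: testing.* Take $t=1/(2\sigma\nu\sqrt K)$, which tends to zero. The $L^2$ distance between the root densities of one report under $F_0$ and $F_t$ is at most
$$\frac t2\sup_{t'\le t}\sqrt{I_{t'}}\le(8K)^{-1/2}.$$
So the laws of the $K$ reports are within $8^{-1/2}<1/2$ in total variation.

By (18), the two targets differ by a rotation in the $(e_1,e_d)$ plane through the angle $(1+o(1))|c_{01}|/(2\sigma\Delta_*\sqrt n)$. Using (16) and (22), we conclude that
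$$\liminf\sqrt n\,\mathcal R\ \ge\ \frac{\gamma\,(\lambda-\gamma^2/v)^{D/2}}{\sqrt2\,\Delta_*^{(D+3)/2}}\sqrt{D!}\ \ge\ c^D\sqrt{D!},$$
where $c$ does not depend on $D$. This proves (b). In (c) the bound holds for every odd $D$, and letting $D\to\infty$ completes the proof. ∎

### A.7 Proof of Corollary 7

Part (a) combines Theorem 5, with $x=3$, and Theorem 6(a).

In (b), sufficiency follows from (a). If $\log K/\log b$ is unbounded, pass to a subsequence along which it diverges. Theorem 6(b) then applies for every odd $D$, so $\sqrt n\,\mathcal R_\infty\to\infty$ along that subsequence.

For the upper bound in (c), use (6) with $q=\lceil\kappa\rceil+4$. Every sequence in $\mathcal F_\infty$ has a subsequence with convergent central moments. Theorem 4 and Chebyshev's inequality therefore give
$$\limsup n\mathcal R_\infty^2\le C^q\,q!\le(C'\kappa)^\kappa .$$
For the lower bound, use Theorem 6(a) if $\kappa\le5$. Otherwise use Theorem 6(b) with the odd integer $D\in[\kappa-4,\kappa-2)$, together with Stirling's formula. ∎
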